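\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\def\R{\mathbb R}\def\oR{\overline{\R}}
\def\la{\langle}\def\ra{\rangle}\def\ve{\varepsilon}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\begin{center}
{\bf A Direct Proof of the Conjugate Formula for Nearly Convex Optimal Value Functions with Applications to Subdifferentiation and Duality}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small{\bf Abstract.} Long, Mordukhovich, Nam, and White represented the Fenchel conjugate of an optimal value function with int-nearly convex data as an infimal convolution. This paper proves their theorem by a single separation, with no calculus of nearly convex sets and no intersection or sum rule. The proof works in any topological vector space and requires only that the graph of the constraint mapping have convex closure. Their two $\ve$-subdifferential formulas and their characterization of strong duality are then derived as short consequences.\\[1ex]
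{\bf Keywords.} Optimal value functions, near convexity, convex separation, Fenchel conjugates, $\ve$-subdifferentials\\[1ex]
{\bf 2020 Mathematics Subject Classification.} 49J52, 49N15, 46N10, 90C31}

\section{Introduction}

Dual problems and sensitivity formulas in parametric optimization can be read off from the Fenchel conjugate of the \emph{optimal value function}
\begin{equation}\label{mu}
\mu(x):=\inf\big\{\phi(x,y)\mid y\in F(x)\big\},\quad x\in X,
\end{equation}
where $\phi\colon X\times Y\to\oR:=[-\infty,\infty]$ is a cost function and $F\colon X\rightrightarrows Y$ is a constraint mapping. Long, Mordukhovich, Nam, and White \cite[Theorem~5.3]{LMNW} proved in locally convex spaces that
\begin{equation}\label{formula}
\mu^*(x^*)=(\phi^*\square F^*)(x^*,0)\;\text{ for all }\;x^*\in X^*
\end{equation}
whenever $\phi$ and $F$ are \emph{int-nearly convex} and satisfy the qualification condition
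\begin{equation}\label{QC}
\inte(\epi\phi)\cap\inte\big((\gph F)\times\R\big)\ne\emptyset.
\end{equation}
Our aim is a simpler proof of this theorem.

Near convexity originates with Minty \cite{minty}. Conjugate calculus for such data in finite dimensions was developed by Bo\c t, Grad, and Wanka \cite{BGW1} under the name of almost convexity. For convex data, \eqref{formula} can be found in \cite[Theorem~5.1]{MNRT}. Huy, Nam, and Yen \cite{HNY} obtained a nearly convex version in finite dimensions by means of relative interiors and introduced the conjugate $F^*$; see also \cite{NSTY}.

The only proof known to us in the generality of \cite{LMNW} is the one given there. It writes $\mu^*$ in terms of the support function of an intersection in $X\times Y\times\R$, replaces both sets by convex subsets, and transfers \eqref{QC} to these subsets \cite[Lemmas~3.2 and 5.2]{LMNW}. It then invokes the intersection rule for support functions \cite[Theorem~4.23]{MN} and identifies the resulting scalar multipliers. That rule carries the main burden. Its proof, as given in \cite[Theorem~3.6]{MNRT}, adds another real variable and applies the convex extremal principle to two further sets.

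We show that no reduction to convex data is needed. The classical argument of Fenchel \cite{fenchel} and Rockafellar \cite{rock}, which separates an epigraph from a set lying below it, can be run on the given data. Only two elementary facts have to be added: an open set that misses a set also misses its closure, and a nonstrict inequality between continuous functions passes to the closure. The separation idea is theirs. Our contribution is to observe that, with these two facts, it replaces the whole chain above, including the cited intersection rule, and gives \eqref{formula} under weaker assumptions.

Section~\ref{sec:pre} fixes the notation and states the separation theorem. Section~\ref{sec:conj} contains the complete proof of \eqref{formula}. Sections~\ref{sec:sub} and \ref{sec:dual} deduce the subdifferential and Fenchel duality theorems of \cite{LMNW}, and Section~\ref{sec:end} gives concluding remarks. Throughout, $X$ and $Y$ are real topological vector spaces with topological duals $X^*$ and $Y^*$. We put $Z:=X\times Y$ and $Z^*=X^*\times Y^*$.

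\section{Definitions and Preliminaries}\label{sec:pre}

For $f\colon X\to\oR$, write $\epi f:=\{(x,\lambda)\in X\times\R\mid f(x)\le\lambda\}$. For $F\colon X\rightrightarrows Y$, write $\gph F:=\{(x,y)\in Z\mid y\in F(x)\}$.

\begin{definition}
Following \cite{LMNW}, call a set $\Omega$ \emph{int-nearly convex} if $C\subset\Omega\subset\overline C$ for some convex set $C$ with nonempty interior. The same term is applied to a function via its epigraph and to a set-valued mapping via its graph.
\end{definition}

The \emph{Fenchel conjugates} of $f$ and $F$ are
\begin{align*}
f^*(x^*)&:=\sup_{x\in X}\big\{\la x^*,x\ra-f(x)\big\}=\sup\big\{\la x^*,x\ra-\lambda\mid(x,\lambda)\in\epi f\big\},\\
F^*(q)&:=\sup\big\{\la q,w\ra\mid w\in\gph F\big\},\quad q\in Z^*.
\end{align*}
If $\epi\phi$ and $\gph F$ are nonempty, then neither $\phi^*$ nor $F^*$ takes the value $-\infty$, and their \emph{infimal convolution} is
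$$
(\phi^*\square F^*)(p):=\inf\big\{\phi^*(q)+F^*(p-q)\mid q\in Z^*\big\},\quad p\in Z^*.
$$

The proof of the main theorem uses one outside result, the geometric Hahn--Banach theorem; see, e.g., \cite[Theorem~1.1.3]{zal}.

{\bf Separation theorem.} {\em Let $C$ and $B$ be nonempty convex sets in a topological vector space with $\inte C\ne\emptyset$ and $B\cap\inte C=\emptyset$. Then there is a nonzero continuous linear functional $\ell$ such that $\ell(c)\le\ell(b)$ for all $c\in C$ and $b\in B$.}

\section{The Conjugate Formula for Optimal Value Functions}\label{sec:conj}

An int-nearly convex set has convex closure, and \eqref{QC} implies condition \eqref{WQC} below. Hence the following statement contains \cite[Theorem~5.3]{LMNW}. No properness is assumed.

\begin{theorem}\label{main}
Let $\phi$ be int-nearly convex, let $G:=\gph F$ have convex closure, and let
\begin{equation}\label{WQC}
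\inte(\epi\phi)\cap(G\times\R)\ne\emptyset.
\end{equation}
Then $\mu^*(x^*)=(\phi^*\square F^*)(x^*,0)$ for every $x^*\in X^*$, and the infimum defining the convolution is attained.
\end{theorem}

\begin{proof}
Fix a point $(z_0,\lambda_0)$ of the set in \eqref{WQC} and put $p:=(x^*,0)$. By the definitions,
\begin{align}
\mu^*(x^*)&=\sup\big\{\la p,z\ra-\lambda\mid(z,\lambda)\in\epi\phi,\ z\in G\big\}>-\infty,\label{left}\\
\phi^*(q)+F^*(p-q)&=\sup\big\{\la q,z-w\ra+\la p,w\ra-\lambda\mid(z,\lambda)\in\epi\phi,\ w\in G\big\}.\label{right}
\end{align}
Restricting \eqref{right} to $w=z$ gives $\mu^*(x^*)\le\phi^*(q)+F^*(p-q)$ for all $q\in Z^*$. It remains to find one $q$ satisfying the opposite inequality, and we may assume that $\mu^*(x^*)$ is finite.

By \eqref{left}, the continuous affine function $h:=\la p,\cdot\ra-\mu^*(x^*)$ satisfies $h\le\phi$ on $G$. Choose a convex set $C$ with $\inte C\ne\emptyset$ and $C\subset\epi\phi\subset\overline C$. No point $(w,h(w))$ with $w\in G$ lies in $\inte C$, because the points directly below it are outside $\epi\phi$. Being open, $\inte C$ therefore also misses the convex set
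$$
B:=\big\{(w,h(w))\mid w\in\overline G\big\}.
$$
Separating $C$ from $B$ gives a nonzero pair $(q,-s)\in Z^*\times\R$ such that
\begin{equation}\label{sep}
\la q,z-w\ra\le s\big(\lambda-h(w)\big)
\end{equation}
for all $w\in G$ and all $(z,\lambda)\in C$. By continuity, \eqref{sep} extends to all $(z,\lambda)\in\epi\phi$.

Taking $z=w=z_0$ and $\lambda$ large shows that $s\ge0$. If $s=0$, then taking $w=z_0$ and $\lambda=\lambda_0$ gives $\la q,z-z_0\ra\le0$ for all $z$ near $z_0$, so $q=0$, a contradiction. Thus we may rescale to $s=1$. Then \eqref{sep} says exactly that the supremum in \eqref{right} is at most $\mu^*(x^*)$.
\end{proof}

\begin{remark}
The assumption on $\phi$ cannot also be relaxed to the convexity of $\overline{\epi\phi}$. Let $X=Y=\R$, let $\phi$ equal $0$ on $([-1,1]\cup\mathbb Q)\times\R$ and $\infty$ elsewhere, and let $\gph F=([-1,1]\cup(\R\setminus\mathbb Q))\times\R$. Both closures are convex, \eqref{QC} holds, and $\mu^*(1)=1$. However, $\phi^*$ and $F^*$ are finite only at the origin, so $(\phi^*\square F^*)(1,0)=\infty$. The failure of Fenchel duality when only the closures are convex was shown earlier in \cite{BGW2}.
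\end{remark}

\section{Applications to Subdifferentiation}\label{sec:sub}

This section derives \cite[Theorems~6.2 and 6.5]{LMNW} from Theorem~\ref{main}. The original proofs rest on a separate sum rule \cite[Lemma~6.1]{LMNW}, which is not needed here.

For $\ve\ge0$, the \emph{$\ve$-subdifferential} $\partial_\ve f(x)$ is empty if $f(x)\notin\R$. Otherwise it consists of those $x^*$ with $\la x^*,u-x\ra\le f(u)-f(x)+\ve$ for all $u\in X$, that is,
\begin{equation}\label{gap}
x^*\in\partial_\ve f(x)\iff f(x)+f^*(x^*)-\la x^*,x\ra\le\ve.
\end{equation}
The \emph{$\ve$-coderivative} of $F$ at $z\in\gph F$ is
$$
D^*_\ve F(z)(y^*):=\big\{x^*\in X^*\mid\la(x^*,-y^*),w-z\ra\le\ve\;\text{ for all }\;w\in\gph F\big\}.
$$
Both formulas are stated in terms of the following sets, where $(x,y)\in\gph F$ and $\gamma\ge0$:
$$
M_\gamma(x,y):=\bigcup_{\substack{\ve_1+\ve_2=\gamma\\ \ve_1,\ve_2\ge0}}\ \bigcup_{(x_1^*,y_1^*)\in\partial_{\ve_1}\phi(x,y)}\big(x_1^*+D^*_{\ve_2}F(x,y)(y_1^*)\big).
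$$
The next lemma describes $M_\gamma$ by one inequality. Its proof is the standard splitting of the Fenchel--Young gap, used for instance in \cite[Theorem~2.1]{TJQA} and \cite[Lemma~6.1]{LMNW}.

\begin{lemma}\label{lem}
Under the assumptions of Theorem~{\rm\ref{main}}, let $z=(x,y)\in\gph F$ and $\phi(z)\in\R$. Then
\begin{equation}\label{M}
x^*\in M_\gamma(x,y)\iff\phi(x,y)+\mu^*(x^*)-\la x^*,x\ra\le\gamma.
\end{equation}
\end{lemma}

\begin{proof}
For $p:=(x^*,0)$ and $q=(x_1^*,y_1^*)\in Z^*$, put
$$
a(q):=\phi(z)+\phi^*(q)-\la q,z\ra\ge0,\qquad b(q):=F^*(p-q)-\la p-q,z\ra\ge0.
$$
The inclusion $q\in\partial_{\ve_1}\phi(z)$ means $a(q)\le\ve_1$, and $x^*-x_1^*\in D^*_{\ve_2}F(z)(y_1^*)$ means $b(q)\le\ve_2$. Hence $x^*\in M_\gamma(x,y)$ if and only if $a(q)+b(q)\le\gamma$ for some $q$. By Theorem~\ref{main}, the function $a+b$ attains its minimum, which equals $\phi(z)+\mu^*(x^*)-\la x^*,x\ra$.
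\end{proof}

Theorems~6.2 and 6.5 of \cite{LMNW} assume that $\phi$ and $F$ are int-nearly convex and that $\inte(\epi\phi)$ meets $\inte((\gph F)\times[0,\infty))$, which implies \eqref{QC}. They are therefore contained in Theorems~\ref{sub1} and \ref{sub2} below.

\begin{theorem}\label{sub1}
Under the assumptions of Theorem~{\rm\ref{main}}, let $\mu(x_0)\in\R$ and $\ve\ge0$. With $S_\eta(x_0):=\{y\in F(x_0)\mid\phi(x_0,y)<\mu(x_0)+\eta\}$, we have
$$
\partial_\ve\mu(x_0)=\bigcap_{\eta>0}\ \bigcap_{y\in S_\eta(x_0)}M_{\ve+\eta}(x_0,y).
$$
\end{theorem}

\begin{proof}
Fix $x^*$ and put $r:=\mu(x_0)+\mu^*(x^*)-\la x^*,x_0\ra$. For $y\in S_\eta(x_0)$ we have $\mu(x_0)\le\phi(x_0,y)<\mu(x_0)+\eta$, so \eqref{M} gives
$$
r\le\ve\;\Longrightarrow\;x^*\in M_{\ve+\eta}(x_0,y)\;\Longrightarrow\;r\le\ve+\eta.
$$
Since $S_\eta(x_0)\ne\emptyset$ for every $\eta>0$, the formula follows from \eqref{gap}.
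\end{proof}

The second formula also needs the near convexity of $\mu$, which is \cite[Theorem~4.4(ii)]{LMNW}. We prove it from the \emph{segment principle} \cite[Theorem~1.1.2]{zal}: if $C$ is convex, $e\in\inte C$, and $v\in\overline C$, then $(1-t)e+tv\in\inte C$ for $0\le t<1$. In particular, $\inte C$ is convex and, if nonempty, dense in $\overline C$.

\begin{proposition}\label{near}
If $\phi$ and $F$ are int-nearly convex and \eqref{QC} holds, then $\mu$ is int-nearly convex.
\end{proposition}

\begin{proof}
The sets $\Omega_1:=\epi\phi$ and $\Omega_2:=(\gph F)\times\R$ are int-nearly convex, so $U_i\subset\Omega_i\subset\overline{U_i}$ for some open convex sets $U_i$. The nonempty open set $O$ in \eqref{QC} lies in $\overline{U_1}$ and thus meets $U_1$. For the same reason $O\cap U_1$ meets $U_2$, so $W:=U_1\cap U_2$ is nonempty. Drawing segments from a point of $W$ gives $\Omega_1\cap\Omega_2\subset\overline W$.

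Let $P(x,y,\lambda):=(x,\lambda)$. Then $P(W)$ is a nonempty open convex subset of $\epi\mu$. If $(x,\lambda)\in\epi\mu$, then $(x,\lambda+t)\in P(\Omega_1\cap\Omega_2)\subset\overline{P(W)}$ for all $t>0$. Letting $t\downarrow0$ yields $\epi\mu\subset\overline{P(W)}$.
\end{proof}

Let $\overline f$ denote the \emph{closed hull} of $f$, whose epigraph is $\overline{\epi f}$, and let $f^{**}(x):=\sup_{x^*}\{\la x^*,x\ra-f^*(x^*)\}$. As in \cite{LMNW}, subgradients of $\mu^*$ are taken in $X$, and we use the \emph{Fenchel--Moreau theorem} \cite[Theorem~2.3.3]{zal}: a proper lower semicontinuous convex function $f$ on a Hausdorff locally convex space satisfies $f^{**}=f$.

\begin{theorem}\label{sub2}
Under the assumptions of Proposition~{\rm\ref{near}}, let $X$ be Hausdorff and locally convex, let $\mu^*(x_0^*)\in\R$, and let $\ve\ge0$. Then\footnote{The display in \cite[Theorem~6.5]{LMNW} has the misprints $x^*$ for $x_0^*$ and $\partial_{\ve_1}\phi(x^*,y^*)$ for $\partial_{\ve_1}\phi(x,y)$.}
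$$
\partial_\ve\mu^*(x_0^*)=\bigcap_{\eta>0}\cl\big\{x\in X\mid x_0^*\in M_{\ve+\eta}(x,y)\;\text{ for some }\;y\in F(x)\big\}.
$$
\end{theorem}

\begin{proof}
Put $r(x):=\mu(x)+\mu^*(x_0^*)-\la x_0^*,x\ra\ge0$. The function $\overline\mu$ is convex by Proposition~\ref{near}. It is proper, since $\epi\mu\ne\emptyset$ and $r\ge0$ provides a continuous affine minorant. As $\overline\mu$ and $\mu$ have the same conjugate, $\mu^{**}=\overline\mu$. Thus \eqref{gap} for $\mu^*$ reads $\partial_\ve\mu^*(x_0^*)=\{\overline r\le\ve\}$.

Let $T_\eta$ be the set under the closure sign. Since $\phi(x,y)\ge\mu(x)>-\infty$ on $\gph F$, Lemma~\ref{lem} and \eqref{mu} give $\{r<\ve+\eta\}\subset T_\eta\subset\{r\le\ve+\eta\}$. Consequently,
$$
\{\overline r\le\ve\}\subset\cl T_\eta\subset\{\overline r\le\ve+\eta\}.
$$
Intersecting over $\eta>0$ proves the formula.
\end{proof}

\section{Applications to Fenchel Duality}\label{sec:dual}

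The problem of minimizing $\phi(0,\cdot)$ over $F(0)$ has the value $\mathcal V_p=\mu(0)$. Its two duals in \cite{LMNW} maximize $-\mu^*(x^*)$ and $-(\phi^*\square F^*)(x^*,0)$ over $x^*\in X^*$. Denote their values by $\mathcal V_d^1$ and $\mathcal V_d^2$. The following statement contains \cite[Theorem~7.3]{LMNW}.

\begin{corollary}
Under the assumptions of Theorem~{\rm\ref{main}}, the two dual problems have the same value and the same solutions. Moreover, $x_0^*\in\partial_0\mu(0)$ if and only if $x_0^*$ solves them and $\mathcal V_p=\mathcal V_d^1=\mathcal V_d^2\in\R$.
\end{corollary}

\begin{proof}
The two objectives coincide by Theorem~\ref{main}. We always have $-\mu^*(x^*)\le\mu(0)$, and by \eqref{gap} the inclusion $x_0^*\in\partial_0\mu(0)$ means that $-\mu^*(x_0^*)=\mu(0)\in\R$.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

The conjugate formula for int-nearly convex data requires one separating hyperplane, just as the classical convex case does, and the subdifferential and duality theorems follow from it. Since $\gph F$ need not have interior points, Theorems~\ref{main} and \ref{sub1} also cover nontrivial linear equality constraints, which \eqref{QC} excludes. The argument does use an interior point of $\epi\phi$, so it does not replace the finite-dimensional results of \cite{BGW1,HNY} under relative interior conditions.

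\begin{thebibliography}{99}\small

\bibitem{BGW1} R. I. Bo\c t, S.-M. Grad, G. Wanka, Almost convex functions: conjugacy and duality, in \emph{Generalized Convexity and Related Topics}, Lecture Notes in Econom. and Math. Systems 583, Springer, Berlin, 2007, 101--114.

\bibitem{BGW2} R. I. Bo\c t, S.-M. Grad, G. Wanka, Fenchel's duality theorem for nearly convex functions, \emph{J. Optim. Theory Appl.} 132 (2007), 509--515.

\bibitem{fenchel} W. Fenchel, \emph{Convex Cones, Sets and Functions}, lecture notes, Princeton University, 1953.

\bibitem{HNY} N. Q. Huy, N. M. Nam, N. D. Yen, Nearly convex optimal value functions and some related topics, arXiv:2303.07793.

\bibitem{LMNW} V. S. T. Long, B. S. Mordukhovich, N. M. Nam, L. White, Qualitative properties and generalized differentiation of nearly convex optimal value functions with applications to duality in optimization, arXiv:2507.07377. Statement numbers refer to the version with this title.

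\bibitem{minty} G. J. Minty, On the maximal domain of a ``monotone'' function, \emph{Michigan Math. J.} 8 (1961), 135--137.

\bibitem{MN} B. S. Mordukhovich, N. M. Nam, \emph{Convex Analysis and Beyond, Volume I: Basic Theory}, Springer, Cham, 2022.

\bibitem{MNRT} B. S. Mordukhovich, N. M. Nam, R. B. Rector, T. Tran, Variational geometric approach to generalized differential and conjugate calculi in convex analysis, arXiv:1606.08749.

\bibitem{NSTY} N. M. Nam, G. Sandine, N. N. Thieu, N. D. Yen, Fenchel conjugate of set-valued mappings, arXiv:2305.17612.

\bibitem{rock} R. T. Rockafellar, Extension of Fenchel's duality theorem for convex functions, \emph{Duke Math. J.} 33 (1966), 81--89.

\bibitem{TJQA} N. V. Tuyen, L. Jiao, V. H. Quan, D. T. V. An, Approximate optimality conditions and sensitivity analysis in nearly convex optimization, arXiv:2410.04710.

\bibitem{zal} C. Z\u alinescu, \emph{Convex Analysis in General Vector Spaces}, World Scientific, Singapore, 2002.

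\end{thebibliography}
\end{document}
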